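# DISCONTINUITY OF THE SOLUTION SELECTED BY SPARSE SECANT UPDATE METHODS FOR UNDERDETERMINED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal flow algorithm with secant updates selects one point from a manifold of solutions. We ask whether this point depends continuously on the starting data, near a solution at which a Hölder continuous Jacobian has full rank. Suppose that this Jacobian is indecomposable (for a solution curve, that the tangent has no zero component) and that one of the $n$ equations involves fewer than $n$ unknowns. Then the sparse Broyden update makes the limit a discontinuous function of the starting point, for suitable starting matrices arbitrarily near the Jacobian. So does every locally convergent update which keeps the sparsity pattern, satisfies the secant equation, and changes each row by at most a fixed multiple of the least amount necessary. We determine exactly which indecomposable problems, and which sparsity patterns, admit a continuous limit. Replacing the secant equation by a penalty term gives, for every pattern, a locally Lipschitz limit together with local $q$-superlinear convergence.

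**Key words.** underdetermined systems, normal flow algorithm, least-change secant updates, sparse Broyden update, dependence on initial data

**AMS(MOS) subject classifications.** 65H10

## 1. Introduction.

We first fix notation. The Euclidean vector norm and its induced matrix norm are written $|\cdot|$, and $\|\cdot\|$ is an inner-product norm on $\mathbf R^{n\times\bar n}$, where $\bar n>n$. Coordinate vectors in any dimension are written $e_l$. A superscript "+" denotes the pseudo-inverse, and a subscript "+" an updated matrix. The letters $c$ and $C$ stand for positive constants whose values may change from line to line.

We consider a system $F(x)=0$ of $n$ equations in $\bar n$ unknowns, always under the following assumption.

HYPOTHESIS 1.1. *$F$ is differentiable on an open convex set $\Omega$, and $|F'(x)-F'(z)|\le\gamma|x-z|^p$ there for some $\gamma\ge0$ and $p\in(0,1]$. At a given point $\hat x\in\Omega$, $F(\hat x)=0$ and $J=F'(\hat x)$ has rank $n$.*

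The iteration is the normal flow algorithm with updating, studied by Walker and Watson [12].

ALGORITHM 1.2. *Given $x_0$ and $B_0$, write $f_k=F(x_k)$ and set, for $k=0,1,\dots$,*
$$s_k=-B_k^+f_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=f_{k+1}-f_k .$$
*Obtain $B_{k+1}$ by updating $B_k$ with $s_k$ and $y_k$. If $f_k=0$, take $B_{k+1}=B_k$.*

With $J_k=\int_0^1F'(x_k+ts_k)\,dt$, one has
$$y_k=J_ks_k,\qquad f_{k+1}=y_k-B_ks_k=(J_k-B_k)s_k. \tag{1.1}$$
Call a run *$\epsilon$-close* if $|x_k-\hat x|\le\epsilon$ and $|B_k-J|\le\epsilon$ for all $k$. For small $\epsilon$, (1.1) shows that such a run converges to a zero $x_*$ of $F$, with
$$|f_{k+1}|\le\tfrac12|f_k|,\qquad c|f_k|\le|s_k|\le C|f_k|,\qquad c|f_k|\le|x_k-x_*|\le C|f_k|. \tag{1.2}$$

We call an update *locally convergent* if, for each $\epsilon>0$, all runs from some neighborhood of $(\hat x,J)$ are $\epsilon$-close. Here and below, $B_0$ is restricted to the class of matrices which the update maintains. We write $X(x_0,B_0)=x_*$.

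For a square system $X$ is locally constant. For an underdetermined system it is not, and the tables in [12, §4] show different updates reaching visibly different solutions from the same start. This suggests

PROBLEM 1.3. *Determine when $X$ is continuous near $(\hat x,J)$.*

The problem matters whenever the algorithm serves as a map onto the solution set, for instance as the corrector in a continuation method or as a retraction in constrained optimization. For smooth $F$ and $B_k=F'(x_k)$, Beyn [2] showed that the limit is a smooth function of $x_0$. That map is used as a retraction in [1] and [13].

For updated matrices, the analyses in [3], [12], Martínez [9], and Liu and Luo [8] concern convergence and its rate. The result closest to Problem 1.3 is the observation in [12, §4] that the first Broyden update keeps the iterates in $x_0+\operatorname{range}B_0^T$. For that update, $X$ is therefore $C^1$ by the implicit function theorem.

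In §2, we show that sparsity changes the answer. The sparse Broyden formula is visibly singular when the step vanishes on the variables of one equation, and trouble from small step components is familiar in sparse updating; see Sorensen [11]. We prove that the singularity survives in the limit, and that this happens for a whole class of secant updates. For indecomposable $J$, we obtain a rank condition which is necessary and sufficient for continuity. We also classify the sparsity patterns for which continuity holds for every $F$. We know of no earlier result of either kind.

In §3, we restore continuity by penalizing the secant equation instead of imposing it. Such a penalty has been used against noise in the BFGS method by Irwin and Haber [7]. In §4, we give an example of discontinuity with $B_0=F'(x_0)$.

The Appendix contains a general stability estimate used for the positive results. Its device of weighting matrix differences by residuals follows the analysis of derivative convergence for square systems by Griewank et al. [6].

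## 2. Sparse secant updates.

Let $I_1,\dots,I_n\subseteq\{1,\dots,\bar n\}$, and let $\mathbf S$ be the space of matrices whose $l$th row is supported in $I_l$ for each $l$. Throughout this section, $F'(x)\in\mathbf S$ on $\Omega$. Let $\Pi_l$ be the projection onto the coordinates in $I_l$. The sparse Broyden update of Schubert [10] and Broyden [4], extended to nonsquare matrices in [3], is
$$B_+=B+\sum_{l:\ \Pi_ls\ne0}\frac{e_l^T(y-Bs)}{|\Pi_ls|^2}\;e_l(\Pi_ls)^T. \tag{2.1}$$

DEFINITION 2.1. *A sparse secant update is a rule for which $B_+\in\mathbf S$, $B_+s=y$, and the change in each row is at most $\kappa$ times as large in norm as the change made in that row by (2.1). The constant $\kappa\ge1$ is fixed. The rule may depend on the whole history of the run.*

This class contains the least-change update in $\mathbf S$ for every norm whose square is a sum of squared inner-product norms of the rows. Those updates, including (2.1), are locally convergent by [12, Theorem 2.5].

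By (1.1), a sparse secant update leaves row $l$ unchanged if $\Pi_ls_k=0$, and otherwise
$$|e_l^T(B_{k+1}-B_k)|\le\kappa\,\frac{|e_l^T(B_k-J_k)\Pi_ls_k|}{|\Pi_ls_k|}. \tag{2.2}$$
We measure motion along the solution set by the identity
$$\nu^Ts_k=-(B_k\nu)^T(B_kB_k^T)^{-1}f_k, \tag{2.3}$$
applied to null vectors $\nu$ of $J$.

DEFINITION 2.2. *$J$ is indecomposable if the projection $P=J^+J$ leaves no nonzero proper coordinate subspace invariant.*

If $\bar n=n+1$, this says that the tangent to the solution curve at $\hat x$ has no zero component.

For fixed $B_0$, set
$$\operatorname{osc}(x)=\limsup_{x',x''\to x}|X(x',B_0)-X(x'',B_0)|.$$

THEOREM 2.3. *Let $J$ be indecomposable, and suppose that $\operatorname{rank}J\Pi_i<n$ for some $i$, as happens whenever $I_i$ has fewer than $n$ elements. Let Algorithm 1.2 use any locally convergent sparse secant update. Then there are $c,C>0$ such that, for every sufficiently small $\delta>0$, one can find*

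(i) *a matrix $B_0\in\mathbf S$ with $|B_0-J|\le C\delta$,*

(ii) *an open ball $U$ about $\hat x$, and*

(iii) *a $C^1$ manifold $\Gamma\subset U$ of codimension $\operatorname{rank}J\Pi_i$, whose closure contains every zero of $F$ in $U$,*

*for which*
$$0<c\,\delta^4|F(x)|\le\operatorname{osc}(x)\le C\delta^2|F(x)|,\qquad x\in\Gamma. \tag{2.4}$$
*If $J^+$ has no zero entry, then $\delta^4$ may be replaced by $\delta^2$.*

*Proof.* We place an error in row $i$ and arrange for the first step to vanish on $I_i$. One arbitrarily small perturbation of that step forces the update to correct the error, and another forbids it to do so.

*Step 1: a null vector.* The space $Z=\{z\in\operatorname{range}J^T:\Pi_iz=0\}$ is nonzero by the rank assumption. Let $K$ be the union of the supports of its elements. Then $K$ is nonempty and disjoint from the nonempty set $I_i$.

Suppose that $\Pi_iPe_q=0$ for all $q\in K$. Then each such $Pe_q$ lies in $Z$ and so is supported in $K$, contrary to Definition 2.2. Hence there are $q\notin I_i$ and $z\in Z$ with $e_q^Tz=1$ and $\Pi_iPe_q\ne0$. Set
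$$\nu=(I-P)e_q,\qquad h=\Pi_i\nu=-\Pi_iPe_q,\qquad g=J^Te_i .$$
The vectors $g$ and $h$ are nonzero and supported in $I_i$, and
$$J\nu=0,\qquad g^Th=g^T\nu=0,\qquad \nu^Th=|h|^2 .$$

*Step 2: the starting matrix.* For a number $\sigma\in(0,\delta]$ to be chosen later, set
$$A=J+\delta e_ih^T,\qquad B_0=A+\sigma Je_qe_q^T,\qquad \beta(\delta)=e_q^TA^+e_i .$$
Both matrices lie in $\mathbf S$, and $Ae_q=Je_q$. Differentiation of $A^+=A^T(AA^T)^{-1}$ gives
$$\beta'(0)=-\beta(0)\,h^TJ^+e_i+|h|^2\,e_i^T(JJ^T)^{-1}e_i .$$
Thus $\beta(0)$ and $\beta'(0)$ do not both vanish, and
$$|\beta(\delta)|\ge c\delta\quad\text{for small }\delta. \tag{2.5}$$

Let $U$ have radius $\sigma^{2/p}$. For small $\delta$, local convergence shows that all runs from $U$ with the matrix $B_0$ satisfy (1.2). They therefore stay within $O(\sigma^{2/p})$ of $\hat x$, and
$$J_k=J+O(\sigma^2). \tag{2.6}$$
Here and below, the implied constants are independent of $\delta$, $\sigma$, and the starting point.

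*Step 3: the starting points.* Since $h^T=-e_q^TJ^+J\Pi_i$, one has
$$B_0\Pi_i=LJ\Pi_i,\qquad\text{where } L=I-\delta e_ie_q^TJ^+ .$$
Put $T=B_0^TL^{-T}(J^+)^T$. For $v\in\operatorname{range}J^T$, it follows that
$$Tv\in\operatorname{range}B_0^T,\qquad \Pi_iTv=\Pi_iv,\qquad Tv=v+O(\delta|v|).$$
Write $s(x)=-B_0^+F(x)$ and define
$$\Gamma=\{x\in U:\ \Pi_is(x)=0,\ \ |s(x)|<2|z|\,|e_q^Ts(x)|\}.$$

The map $F$ is a submersion on $U$, so $\Gamma$ is a $C^1$ manifold of the stated codimension. Also $F\ne0$ on $\Gamma$. Since $F$ is an open map, every zero in $U$ is a limit of points at which $s(x)$ is a nonzero multiple of $Tz$. Such points belong to $\Gamma$.

Fix $x\in\Gamma$, and put $s=s(x)$ and $\lambda=\sigma e_q^Ts$. Take $v=-Pe_q$ or $v=g$. By openness again, there are starting points tending to $x$ as $\eta\downarrow0$ whose first step is $s_0=s+\eta Tv$. This gives two families of runs, with
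$$\Pi_is_0=\eta h\qquad\text{and}\qquad\Pi_is_0=\eta g,$$
respectively. Assume $\eta\le\sigma^2|s|$. Since $\sigma|s|=O(|\lambda|)$, (1.1) and (2.6) give, in both families,
$$f_1=-\lambda Je_q+O(\sigma|\lambda|). \tag{2.7}$$

*Step 4: the steps after $s_1$ are negligible.* Let $d_k^T=e_i^T(B_k-J)$. Applying (2.2) to each row, and then using (1.1), one obtains for $k\le3$
$$d_k=O(\delta),\qquad B_k=J+e_id_k^T+O(\sigma),\qquad f_{k+1}=O(\delta^k|\lambda|).$$
In particular, $B_k\nu=(d_k^Th)e_i+O(\sigma)$.

By (2.7), $s_1=\lambda Pe_q+O(\delta|\lambda|)$, so $\Pi_is_1=-\lambda h+O(\delta|\lambda|)$. The secant equation $B_2s_1=J_1s_1$ gives $d_2^Ts_1=O(\sigma^2|\lambda|)$. Hence $d_2^Th=O(\delta^2)$.

Now (2.3) shows that $\nu^Ts_2$ and $\nu^Ts_3$ are both $O((\delta^3+\sigma)|\lambda|)$, while $x_*-x_4=O(\delta^3|\lambda|)$ by (1.2). Thus
$$\nu^Tx_*=\nu^Tx_1+\nu^Ts_1+O((\delta^3+\sigma)|\lambda|). \tag{2.8}$$

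*Step 5: the step $s_1$ separates the families.* If $\Pi_is_0=\eta h$, row $i$ of the secant equation reads $e_i^T(B_1-J_0)h=0$. Then $d_1^Th=O(\sigma^2)$, and (2.3) gives
$$\nu^Ts_1=O(\sigma|\lambda|).$$

If $\Pi_is_0=\eta g$, then $d_0=\delta h$ is orthogonal to $\Pi_is_0$. By (2.2), row $i$ changes only by $O(\sigma^2)$, so $B_1=A+O(\sigma)$. Since $A\nu=\delta|h|^2e_i$, (2.3) and (2.7) give
$$\nu^Ts_1=\lambda\delta|h|^2\beta(\delta)+O(\sigma|\lambda|).$$

In both families $x_1\to x+s$ as $\eta\to0$. By (2.8), the two values of $\nu^Tx_*$ differ by
$$\lambda\left[\delta|h|^2\beta(\delta)+O(\delta^3+\sigma)\right]+o(1)\qquad(\eta\to0).$$
Choose $\sigma=\theta\delta|\beta(\delta)|$ with a sufficiently small fixed $\theta>0$. By (2.5), the bracket has magnitude at least $\frac12\delta|h|^2|\beta(\delta)|$ for small $\delta$. Since $|\lambda|\ge c\sigma|F(x)|$, we conclude that
$$\operatorname{osc}(x)\ge c\,\delta^2\beta(\delta)^2|F(x)|.$$
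With (2.5), this gives the lower bound in (2.4). It also gives the last assertion, because $\beta(0)$ is an entry of $J^+$.

*Step 6: the upper bound.* Let $N=I-B_0^+B_0$. Every run from $U$ has $B_1-B_0=O(\delta)$, $f_1=O(\delta|f_0|)$, and $f_2=O(\delta^2|f_0|)$. Moreover,
$$Ns_0=0,\qquad Ns_1=-N(B_1-B_0)^T(B_1B_1^T)^{-1}f_1 .$$
With (1.2), these yield $N(x_*-x_0)=O(\delta^2|f_0|)$.

Any two limits $x_*$, $x_*'$ are zeros of $F$, so $B_0(x_*-x_*')=O(\delta|x_*-x_*'|)$. Hence $|x_*-x_*'|\le2|N(x_*-x_*')|$, and the upper bound follows. $\square$

*Remark.* Both families have $\Pi_is_0\ne0$, so the jump does not come from the convention for $\Pi_is=0$ in (2.1). The estimates also hold at all sufficiently nearby starting points, because the direction of $\Pi_is_0$ is needed only to within $O(\sigma^2)$. Thus redefining $X(\cdot,B_0)$ on a set of measure zero cannot remove the discontinuity.

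The theorem covers, for example, every tridiagonal system of $n\ge4$ equations with one parameter, at every regular point where the tangent has no zero component. Its rank condition is exact.

COROLLARY 2.4. *If $J$ is indecomposable, the following are equivalent:*

(i) *$\operatorname{rank}J\Pi_l=n$ for every $l$;*

(ii) *for the update (2.1), $X$ is Lipschitz on a neighborhood of $(\hat x,J)$;*

(iii) *for some locally convergent sparse secant update, $X$ is continuous in $x_0$ on a neighborhood of $(\hat x,J)$.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 2.3.

Under (i), there is a $c>0$ such that $|\Pi_lu|\ge c$ for all $l$, all $B$ near $J$, and all unit vectors $u\in\operatorname{range}B^T$. The update (2.1) is a smooth function of $B$, $u=s/|s|$, and $\rho=(y-Bs)/|s|$ wherever no $\Pi_lu$ vanishes. It is therefore Lipschitz on a compact set containing the arguments that occur in $\epsilon$-close runs, for small $\epsilon$. Theorem A.1 gives (ii). $\square$

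Indecomposability cannot simply be omitted. For a block diagonal pattern with full blocks, (2.1) is the first Broyden update on each block, and $X$ is $C^1$. We next show that, apart from variables fixed by square subsystems, only such patterns give continuity for every $F$.

A *transversal* is an injective map $\pi$ from rows to columns with $\pi(l)\in I_l$ for all $l$. A column is *free* if some transversal omits it. Let $R_b=\{l:b\in I_l\}$ be the set of rows in which column $b$ occurs.

THEOREM 2.5. *Suppose that $\mathbf S$ contains a matrix of rank $n$, and consider the condition*
$$R_b=R_q\ \text{ or }\ R_b\cap R_q=\emptyset\qquad\text{for all free columns }b,q. \tag{2.9}$$

(i) *If (2.9) holds, then for every $F$ satisfying Hypothesis 1.1 with this pattern, the update (2.1) gives a limit $X$ of class $C^1$ near $(\hat x,J)$.*

(ii) *If (2.9) fails, there is a linear such $F$ for which no locally convergent sparse secant update makes $X$ jointly continuous on a neighborhood of $(\hat x,J)$.*

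*Proof.* (i) Let $B\in\mathbf S$ have rank $n$, and let $B\nu=0$. If $e_b^T\nu\ne0$, the columns other than $b$ have rank $n$, and a nonzero minor provides a transversal omitting $b$. Thus $\nu$ is supported on free columns.

Split $\nu$ into pieces according to the sets $R_b$. By (2.9), each piece $\nu'$ is a null vector of $B$, and each $\Pi_l\nu'$ equals $\nu'$ or $0$. The step $s$ is orthogonal to $\nu'$, so (2.1) gives $B_+\nu'=0$.

Hence the row space is constant along the run, and $X=x_0+B_0^Tw$ for a small $w$ with $F(x_0+B_0^Tw)=0$. The implicit function theorem applies because $JJ^T$ is nonsingular.

(ii) We claim that there are a transversal $\pi$, an omitted column $b$, and rows $i,j\in R_b$ with $\pi(j)\notin I_i$.

Suppose not. Then $R_b\subseteq R_{\pi(j)}$ whenever $\pi$ omits $b$ and $j\in R_b$. Reassigning $j$ to $b$ produces a transversal omitting $\pi(j)$, and this gives the reverse inclusion. So in this situation
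$$R_{\pi(j)}=R_b. \tag{2.10}$$
Consequently, for each free $b$, at least $|R_b|+1$ columns have the row set $R_b$. Every transversal must omit one of them. If two free columns share a row $j$, then by (2.10) both row sets equal $R_{\pi(j)}$ for any fixed $\pi$. This is (2.9), and the claim follows.

Put $a=\pi(i)$ and $q=\pi(j)$. Let $F(x)=Jx$ and $\hat x=0$, where row $i$ of $J$ is $e_b^T$, row $j$ is $(e_b+e_q)^T$, and every other row $l$ is $e_{\pi(l)}^T$. Then $Je_a=0$ and $e_i^T(JJ^T)^{-1}e_j=-1$.

For small positive $\delta$, $t$, $\eta$, and for $u=e_a+\theta e_b$, take
$$B_0=J+e_i(\delta e_b+\eta u)^T+\delta^2e_je_q^T,$$
$$s_0=tB_0^T\big(e_i-(1+\delta)e_j\big)=t\eta u-t(1+\delta)(1+\delta^2)e_q .$$
This is the first step from $x_0=-J^+B_0s_0$. As $\eta\to0$, the data $(x_0,B_0)$ and the point $x_1$ have limits independent of $\theta$. Also $f_1\to\lambda e_j$, where $\lambda=t\delta^2(1+\delta)(1+\delta^2)$.

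Let $\eta$ be sufficiently small. By (2.2), the rows of $B_1-J$ other than row $i$ are $O(\delta^2)$, and $B_1-J$ and $B_2-J$ are $O(\delta)$. Apply (2.3) to $s_1$ and $s_2$, and (1.2) to the remaining steps. This gives
$$e_a^T(x_*-x_1)=\lambda\big[(B_1)_{ia}+O(\delta^2)\big].$$

Row $i$ of the secant equation says that $(B_1)_{ia}=-\theta(B_1-J)_{ib}$. This is zero for $\theta=0$. For $\theta=1/(2\kappa)$, (2.2) allows row $i$ to change by at most $\delta/2+O(\eta)$, so $(B_1)_{ia}\le-\theta\delta/3$. Thus $X$ is discontinuous at the limiting data, which approach $(0,J)$ as $\delta,t\to0$. $\square$

## 3. The penalized update.

Theorem 2.3 rests on three features of the method: minimal-norm steps, sparsity, and the secant equation. The first can be given up by using the augmented Jacobian algorithm of [12, §3], and the second by using the first Broyden update. Either change gives a $C^1$ limit by confining the iterates to a fixed $n$-dimensional affine subspace. As noted in [12, §4], that subspace may miss the solution set when the start is poor. Here we give up the third.

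Let $\mathbf A\subseteq\mathbf R^{n\times\bar n}$ be any affine subspace, and fix $\tau>0$.

DEFINITION 3.1. *The penalized update of $B\in\mathbf A$ is the matrix $B_+$ which solves*
$$\min_{M\in\mathbf A}\ \|M-B\|^2+\frac{|Ms-y|^2}{\tau|s|^2}.$$

For a sparsity pattern and the Frobenius norm, this is (2.1) with each denominator $|\Pi_ls|^2$ replaced by $|\Pi_ls|^2+\tau|s|^2$.

THEOREM 3.2. *Suppose that $F'(x)\in\mathbf A$ on $\Omega$. For each fixed $\tau>0$, the penalized update is locally convergent. On a neighborhood of $(\hat x,J)$, every run terminates or converges $q$-superlinearly, and*
$$|X(x_0,B_0)-X(x_0',B_0')|\le C\big(|x_0-x_0'|+|F(x_0)|\,|B_0-B_0'|\big). \tag{3.1}$$
*The neighborhood and the constant may depend on $\tau$.*

*Proof.* Let $\mathcal E$ be the map $M\mapsto Ms_k/|s_k|$ on the subspace parallel to $\mathbf A$. Put $\rho_k=f_{k+1}/|s_k|$, which equals $\mathcal E(J_k-B_k)$ by (1.1). The normal equations give
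$$B_{k+1}=B_k+(\tau I+\mathcal E^*\mathcal E)^{-1}\mathcal E^*\rho_k, \tag{3.2}$$
and hence
$$B_{k+1}-J_k=\tau(\tau I+\mathcal E^*\mathcal E)^{-1}(B_k-J_k).$$
The eigenvalues $t$ of $\mathcal E^*\mathcal E$ lie in a fixed interval $[0,\Lambda]$, on which $\tau^2/(\tau+t)^2\le1-t/(\tau+\Lambda)$. Therefore
$$\|B_{k+1}-J_k\|^2\le\|B_k-J_k\|^2-\frac{|\rho_k|^2}{\tau+\Lambda}. \tag{3.3}$$

Convergence now follows by the argument of Broyden, Dennis, and Moré [5]. Set $\alpha_k=\|B_k-F'(x_k)\|$. The matrix $J_k$ is within $O(|s_k|^p)$ of both $F'(x_k)$ and $F'(x_{k+1})$, so $\alpha_{k+1}\le\alpha_k+C|s_k|^p$.

If the run is $\epsilon$-close up to index $k$, with $\epsilon$ small, then $|s_j|\le C2^{-j}|f_0|$ for $j\le k$. Hence
$$|x_{k+1}-x_0|\le C|f_0|,\qquad \alpha_{k+1}\le\alpha_0+C|f_0|^p .$$
For data sufficiently near $(\hat x,J)$, induction shows that the whole run is $\epsilon$-close.

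Since the $\alpha_k$ are bounded, (3.3) also gives $c|\rho_k|^2\le\alpha_k^2-\alpha_{k+1}^2+C|s_k|^p$. For a nonterminating run, summation yields $\rho_k\to0$. By (1.2), the convergence is $q$-superlinear.

Finally, (3.2) is smooth in $B_k$, $s_k/|s_k|$, and $\rho_k$, so (3.1) follows from Theorem A.1. $\square$

## 4. An example with the exact starting Jacobian.

In Theorem 2.3, $B_0$ stays fixed while $x_0$ varies, as it does when a corrector reuses an earlier matrix. The following example shows that taking $B_0=F'(x_0)$ need not restore continuity.

PROPOSITION 4.1. *Let $I_l=\{l,l+1\}$ for $l=1,2,3$, and let*
$$F(\xi_1,\dots,\xi_4)=\begin{pmatrix}\xi_2-\xi_1+\xi_1\xi_2\\ \xi_3-\xi_2+\xi_3^2\\ \xi_4-\xi_3+\xi_3\xi_4-2\xi_3^2\end{pmatrix}.$$
*For the update (2.1) and every sufficiently small $t>0$, the map $x\mapsto X(x,F'(x))$ is discontinuous at a point $t(1,0,-1,0)+O(t^2)$.*

*Proof.* Write $F(x)=Jx+Q(x)$ with $Q$ quadratic, and let $\nu=(1,1,1,1)$. Take $x_0=tv$, where $v\perp\nu$ is near $\hat v=(1,0,-1,0)$. Then $s_0=-tv+O(t^2)$ and $f_1=Q(s_0)$. No $\Pi_l\hat v$ vanishes, so $s_1/t^2$ extends smoothly in $(t,v)$ to $t=0$, where it equals $-J^+Q(v)$.

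For $w\in\mathbf R^3$, the two components of $\Pi_1J^+w$ form an invertible linear function of $(w_1,\,2w_2+w_3)$. For $w=Q(v)$, this pair is $(v_1v_2,\,v_3v_4)$. It vanishes at $\hat v$, and its derivative on $\nu^\perp$ has rank two there.

The implicit function theorem gives a point $v(t)=\hat v+O(t)$ at which the map $v\mapsto\Pi_1s_1$ vanishes and is a submersion onto the first two coordinates. Thus $tv(t)$ is a limit of starting points for which $\Pi_1s_1$ is a nonzero multiple of $e_1$. It is also a limit of others for which $\Pi_1s_1$ is a nonzero multiple of $e_2$.

In both families, $x_1=O(t^2)$, and direct substitution gives
$$B_1=J+t\begin{pmatrix}0&1&0&0\\0&0&-1&0\\0&0&2&-1\end{pmatrix}+O(t^2),$$
$$s_1=t^2(0,0,-1,1)+O(t^3),\qquad f_2=t^3(0,-1,3)+O(t^4).$$
The vectors $x_2$ and $f_2$, and the last two rows of $B_2$, are continuous at $tv(t)$. The first entry of $B_2\nu$ is $t+O(t^2)$ in the first family and $O(t^2)$ in the second.

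The first row of $(JJ^T)^{-1}$ is $(3,2,1)/4$. By (2.3), the limiting values of $\nu^Ts_2$ in the two families therefore differ by $t^4/4+O(t^5)$. Since $B_3=J+O(t)$, $f_3=O(t^4)$, and $f_4=O(t^5)$, the later steps contribute only $O(t^5)$ to $\nu^Tx_*$. $\square$

Several matters remain open. (1) The discontinuities found in Theorem 2.3 lie on manifolds of codimension at least two. Later steps can create others, and we do not know whether these can be dense. (2) Updates which couple the rows, such as the sparse symmetric update, need not satisfy Definition 2.1, although their penalized forms are covered by Theorem 3.2. (3) We have made no numerical tests, and the practical choice of $\tau$ has yet to be studied.

## Appendix.

We prove the stability estimate used in §§2 and 3. It requires no smoothness of $F$ beyond Hypothesis 1.1.

THEOREM A.1. *Let $\Psi$ be a Lipschitz function on a set of triples $(B,u,\rho)$. There are $\epsilon>0$ and $C$ with the following property. If two $\epsilon$-close runs both satisfy*
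$$B_{k+1}=\Psi\big(B_k,\ s_k/|s_k|,\ f_{k+1}/|s_k|\big)\qquad\text{whenever }f_k\ne0,$$
*then their limits satisfy (3.1).*

*Proof.* Mark the second run with primes. Put $\omega=\epsilon+\gamma\epsilon^p$ and assume $\omega\le1$. Until $\epsilon$ is fixed, all constants are independent of it. Define
$$d_k=|x_k-x_k'|,\qquad a_k=|f_k-f_k'|,$$
$$m_k=\min\{|f_k|,|f_k'|\},\qquad b_k=m_k|B_k-B_k'|.$$
These quantities are symmetric in the two runs, so at a given $k$ we may assume that $m_k=|f_k'|$. The pseudo-inverse is Lipschitz near $J$, and hence
$$|s_k-s_k'|\le C_1(a_k+b_k). \tag{A.1}$$

Let $G_k$ be the mean of $F'$ over the segment from $x_k'$ to $x_k$. Then $f_k-f_k'=G_k(x_k-x_k')$ and $|G_{k+1}-B_k|\le\omega$. By (1.2), $|G_{k+1}-G_k|\le C2^{-kp}$. Using $f_k=-B_ks_k$ in both runs, one finds
$$f_{k+1}-f_{k+1}'=(G_{k+1}-G_k)(x_k-x_k')+(G_{k+1}-B_k)(s_k-s_k')-(B_k-B_k')s_k'.$$
Consequently
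$$a_{k+1}\le C(2^{-kp}d_k+\omega a_k+b_k). \tag{A.2}$$

We next show that
$$b_{k+1}\le C\omega(a_k+b_k+a_{k+1}). \tag{A.3}$$
This is trivial if $m_{k+1}=0$. Otherwise both steps are nonzero, and since $|f_{k+1}'|\le\omega|s_k'|$,
$$\left|\frac{s_k}{|s_k|}-\frac{s_k'}{|s_k'|}\right|\le\frac{2|s_k-s_k'|}{|s_k|},\qquad
\left|\frac{f_{k+1}}{|s_k|}-\frac{f_{k+1}'}{|s_k'|}\right|\le\frac{a_{k+1}+\omega|s_k-s_k'|}{|s_k|}.$$
The Lipschitz condition, (A.1), and $m_k\le C|s_k|$ give
$$m_k|B_{k+1}-B_{k+1}'|\le C(a_k+b_k+a_{k+1}).$$
Since $m_{k+1}\le C\omega m_k$ by (1.1), this proves (A.3).

Set $h_k=a_k+\omega^{-1/2}b_k$. From (A.2) and (A.3),
$$h_{k+1}\le C\omega^{1/2}h_k+C2^{-kp}d_k .$$
Fix $\epsilon$ so that $C\omega^{1/2}\le\frac12$. By (A.1), $d_{k+1}\le d_k+C_1h_k$. Hence $V_k=d_k+2C_1h_k$ satisfies
$$V_{k+1}\le(1+C2^{-kp})V_k .$$
The product of these factors converges, so $d_k\le CV_0$ for all $k$. Since $a_0\le Cd_0$, one has $V_0\le C(d_0+b_0)$. Letting $k\to\infty$ gives (3.1). $\square$
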